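\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Inference on Selected Subgroups\\ When the Best Subgroups Cannot Be Identified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large observational databases let analysts compare many subgroups and report the one with the highest estimated effect. Guo, Wei, Wu and Wang (2021) showed that a calibrated bootstrap consistently estimates the error distribution of this estimate if the best subgroups lead the rest by a wide gap. We construct a bootstrap that needs much less. It is consistent whenever the selected subgroup would still be a best one, with probability tending to one, after all effects are multiplied by a fixed $\tau<1$. The correlations and the number of ties are arbitrary, and the number $p_1$ of subgroups may satisfy $\log p_1=o(n^{1/5})$. Up to the factor $\tau$, which may be as close to one as desired, the condition is also necessary for one distribution to serve both the maximal and the selected effect. This holds at each design and each parameter whose gap is at least of order $n^{-1/2}$. With $p_1^a$ ties among independent estimates of variance $1/n$, the threshold gap is $(1-\sqrt a)\sqrt{2\log(p_1)/n}$, which is too small for the best subgroups to be identified. The method runs the bootstrap at several mild shrinkage levels and extrapolates with Chebyshev weights.
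\end{abstract}

\section{Introduction}

\subsection{Motivation and our contribution}

When the most promising of many subgroups is chosen and evaluated on the same data, its estimated effect is too optimistic. A simultaneous confidence bound guards against this, but it charges for every subgroup examined, including those that had no chance of being chosen. A bound is asymptotically sharp if its coverage converges to the nominal level. One obtains such a bound at every level by estimating the error distribution of the largest estimate.

Guo, Wei, Wu and Wang (2021), henceforth GWWW, do this for $p_1$ subgroup effects in a linear model with high-dimensional confounders. Their Theorem 1 and Corollary 1 show that one calibrated bootstrap distribution is consistent for two targets, the maximal effect and the effect in the selected subgroup. They require the best effects to exceed all others by more than $n^{-r}\log p_1$, where $r<1/2$ is a tuning parameter. With so wide a gap the data reveal which subgroups are best, and the calibration in effect discards the others.

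We show that it is not necessary to find the best subgroups. Our contribution has two parts.

First, we give a new bootstrap that attains both conclusions of GWWW under weaker hypotheses (Theorem~\ref{thm:main} and Corollary~\ref{cor:sel}). Let $H$ be the set of best subgroups, and let $w(A)$ be the expected maximum over $A$ of the Gaussian approximation to the root-$n$ scaled estimation errors. For any fixed $\tau<1$ it suffices that
\begin{equation}\label{eq:intro}
\tau\sqrt n\cdot\mathrm{gap}-\{w(H^c)-w(H)\}\to\infty .
\end{equation}
Ties at the top therefore lower the gap that is needed, and no gap is needed if $w(H)-w(H^c)\to\infty$. For the selected effect, the method also works in cases where the selected subgroup is almost never a best one (Corollary~\ref{cor:below}).

Second, we show that no method can do essentially better. Suppose the gap is at least of order $n^{-1/2}$. If any procedure, even one that knows the parameters, attains the two conclusions of GWWW at the effects $\tau\beta$, then ours attains them at $\beta$ (Theorem~\ref{thm:opt}). This comparison holds at each design and each parameter sequence, not only in the worst case. With a moderate number of ties and independent estimates, the threshold cannot be lowered even for the maximal effect alone (Theorem~\ref{thm:minimax}).

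\subsection{Related literature}

For a fixed number of subgroups, the calibration of GWWW goes back to Guo and He (2021). Hall and Miller (2010) and Fang and Santos (2019) also study resampling for maxima. In high dimensions, Dezeure, B\"uhlmann and Zhang (2017) give simultaneous bounds. Chernozhukov, Lee and Rosen (2013) and Chernozhukov, Chetverikov and Kato (2019) tighten such bounds by deleting candidates that trail by a multiple of a simultaneous critical value.

Another line of work seeks coverage of the selected effect at every parameter value. Conditional intervals are exact for Gaussian estimates, but can have infinite expected length (Kivaranovic and Leeb, 2021). Alternatives include the hybrid intervals of Andrews, Kitagawa and McCloskey (2024), the locally simultaneous and zoom intervals of Zrnic and Fithian (2024, 2025), and the randomized selection of Bakshi et al.\ (2026). The closest recent result we know is that of Shi and Barber (2026). For Gaussian data, their interval is eventually no wider than a simultaneous interval for $k$ means when the winner lies in a set of fixed size $k$ with probability tending to one. These methods do not estimate the error distribution. We do, for any number of ties and any covariance matrix, but we do not obtain their coverage at every parameter value.

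Our construction borrows several ideas. Adding noise at several levels and extrapolating underlies SIMEX (Cook and Stefanski, 1994), the extrapolated $m$-out-of-$n$ bootstrap (Bickel and Sakov, 2002) and the multiscale bootstrap (Shimodaira, 2008). Wu and Yang (2019) use Chebyshev weights to estimate the number of unseen species. Chatterjee (2014) studies Gaussian maxima through correlated copies and Hermite expansions.

\section{Model setup and challenges}

We use the model of GWWW with a fixed design:
\[
Y_i=Z_i'\beta+X_i'\gamma+\varepsilon_i,\qquad i=1,\dots,n .
\]
Here $\beta\in\mathbb R^{p_1}$, with $p_1\ge2$, holds the subgroup effects, $\gamma\in\mathbb R^{p_2}$, and $p=p_1+p_2$. All quantities may change with $n$.

Let $(\hat\beta,\hat\gamma)$ be the Lasso estimate, with residuals $\hat\varepsilon_i$. Let $W$ be the $n\times p$ design matrix, whose first $p_1$ columns are $Z_{\cdot j}$. Put $V_j=Z_{\cdot j}-W_{-j}\hat z_j$, where $\hat z_j$ minimizes $\|Z_{\cdot j}-W_{-j}z\|_2^2/n+\lambda_j\|z\|_1$. The debiased Lasso is
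\[
\hat b=\hat\beta+\frac1n\sum_{i=1}^n v_i\hat\varepsilon_i,\qquad v_{ij}=\frac{n(V_j)_i}{V_j'Z_{\cdot j}} .
\]
The selected subgroup $\hat s$ maximizes $\hat b_j$. We want to estimate
\[
F_{\max}(c)=\PP\{\sqrt n(\hat b_{\max}-\beta_{\max})\le c\},\qquad
F_{\sel}(c)=\PP\{\sqrt n(\hat b_{\max}-\beta_{\hat s})\le c\}.
\]
Write $H=\{j:\beta_j=\beta_{\max}\}$ and $\Delta_n=\sqrt n(\beta_{\max}-\max_{j\notin H}\beta_j)$, with $\Delta_n=\infty$ if all effects are equal. The following example shows the difficulty.

\begin{example}[Correct selection without identification]\label{ex}
Let $p_2=0$, let $p_1\to\infty$ with $p_1\le\sqrt n$, and let the errors be standard normal. Let the design have orthogonal columns with entries $\pm1$. Then $\sqrt n\,\hat b\sim \mathcal N(\sqrt n\beta,I)$. Put $L_n=\sqrt{2\log p_1}$ and fix $a\in(0,1)$ and $\kappa>0$. Suppose that $\lceil p_1^a\rceil$ effects equal $\kappa L_n/\sqrt n$ and the others are zero.

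The largest scaled estimate is about $(\kappa+\sqrt a)L_n$ on $H$ and about $L_n$ off $H$. So if $\kappa>1-\sqrt a$, the selected subgroup is a best one with probability tending to one. Both error distributions are then close to $\Phi^{|H|}$. Yet $H$ can be recovered with $o(|H|)$ errors only if $\kappa\ge\sqrt{1-a}$ (Butucea et al., 2018). For $a=0.81$ the two thresholds are $0.1$ and about $0.44$. Between them, we need the law of a maximum over a set that we cannot find.

For fixed $\kappa$ and $r$, the offsets $n^r(\hat\beta_j-\hat\beta_{\max})$ by which GWWW discount inferior subgroups vanish uniformly. Their calibration then treats all $p_1$ subgroups as tied.
\end{example}

\textit{Notation.} For a vector $x$, $x_{\max}$ is its largest entry. For a function on $\mathbb R$, $\|\cdot\|$ is the supremum norm. An orthant is a set $\{x:x_j\le y_j\text{ for all }j\}$, with $y_j=\infty$ allowed. We write $\PP^*$ for probability given the data, and quantiles are left-continuous inverses. Put
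\[
S=n^{-1/2}\sum_i v_i\varepsilon_i,\qquad \Sigma=\mathrm{Cov}(S),\qquad \bar\sigma^2=\max_j\Sigma_{jj},\qquad \ell=\log(1+p_1).
\]
Let $G$ and $G'$ be $\mathcal N(0,\Sigma)$ vectors, independent of each other and of the data, and let $w(A)=\EE\max_{j\in A}G_j$. The constant $C_\tau$ depends only on $\tau$ and may change from line to line.

\section{Methodology}

The procedure has two inputs, a constant $\tau\in(0,1)$ and an integer $N\ge2$.

\begin{description}
\item[Step 1.] Draw independent standard normal $u_1,\dots,u_n$ and set $\hat G=n^{-1/2}\sum_i v_i\hat\varepsilon_iu_i$. For $\rho\in[\tau,\sqrt\tau]$ define
\[
T^*_\rho=\max_{j}\Big\{\rho\sqrt n\,\hat b_j+\sqrt{1-\rho^2}\,\hat G_j\Big\}.
\]

\item[Step 2.] For $\rho\in\{\tau,\sqrt\tau\}$, let $q^+_\rho$ and $q^-_\rho$ be the bootstrap quantiles of $T^*_\rho$ at levels $e^{-N}$ and $e^{-N^2}$. Form a pilot estimate of $\sqrt n\beta_{\max}$ and a bandwidth:
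\[
\hat\theta=\frac{q^+_{\sqrt\tau}-q^+_{\tau}}{\sqrt\tau-\tau},\qquad
\hat h=N^{-3}\max_{\rho\in\{\tau,\sqrt\tau\}}(q^+_\rho-q^-_\rho).
\]

\item[Step 3.] Put $D=N^7$, $x_0=\tau^{1/(2D)}$ and $\rho_m=\sqrt\tau\,x_0^m$ for $m=0,\dots,D$. With $\mathcal T_D$ the Chebyshev polynomial of degree $D$, define weights by
\[
\sum_{m=0}^D\omega_mz^m=\frac{\mathcal T_D(z/x_0)}{\mathcal T_D(1/x_0)} .
\]
Let $\xi$ be an independent draw from the Fej\'er density $K(y)=(1-\cos y)/(\pi y^2)$. Set
\[
\tilde F(c)=\sum_{m=0}^D\omega_m\,\PP^*\big(T^*_{\rho_m}-\rho_m\hat\theta+\hat h\xi\le c\big),\qquad
\hat F(c)=\min\Big\{1,\ \sup_{c'\le c}\tilde F(c')\Big\}.
\]

\item[Step 4.] Report the lower confidence bound $\hat L_\alpha=\hat b_{\max}-\hat F^{-1}(1-\alpha)/\sqrt n$ and the bias-corrected estimate $\hat L_{1/2}$.
\end{description}

Three comments explain the construction informally.

First, $T^*_\rho$ imitates a study with effects $\rho\beta$ and the original noise level. Suppose that study would select from $H$. Then the other subgroups do not affect the maximum, and $\PP^*(T^*_\rho-\rho\sqrt n\beta_{\max}\le c)$ is close to a random power series in $\rho$. Its constant term is the target $\PP(\max_{j\in H}G_j\le c)$. The calibration of GWWW corresponds to evaluating the series at a single $\rho$ of order $n^{r-1/2}$. At so small a value, the inferior subgroups re-enter the maximum unless the gap is wide. We evaluate the series only on $[\tau,\sqrt\tau]$ and extrapolate to zero.

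Second, the weights preserve the constant term and damp all positive powers of $\rho$ uniformly. For Gaussian estimates, the coefficients of the series are orthogonal and their second moments sum to at most one. The extrapolation error therefore has a bound free of $p_1$, $H$ and $\Sigma$.

Third, the error of the pilot $\hat\theta$ is not negligible. Step 2 only makes it a controlled multiple of $\hat h$. Because $K$ is entire of exponential type, this error contributes further positive powers of $\rho$, and the same weights remove them.

\section{Theoretical investigation and a comparison}

\subsection{Theoretical investigation for the extrapolated bootstrap}

Bounds in the assumptions below are uniform in $i$, $j$ and $n$.

\begin{assumption}\label{a1}
$\|\hat\beta-\beta\|_1+\|\hat\gamma-\gamma\|_1=o_p(1/\sqrt{\ell\log p})$.
\end{assumption}
\begin{assumption}\label{a2}
$\max_j\lambda_j=O(\sqrt{\log(p)/n})$.
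\end{assumption}
\begin{assumption}\label{a3}
The errors are independent and centered. Their variances are bounded away from zero and their fourth moments are bounded.
\end{assumption}
\begin{assumption}\label{a4}
The entries of $W$ and of the $V_j$ are bounded, $\|V_j\|_2^2/n$ is bounded away from zero, and $\log p_1=o(n^{1/5})$.
\end{assumption}
\begin{assumption}\label{a5}
With $\mu_j=\sqrt n(\beta_j-\beta_{\max})$,
\[
d_n=\sup_c\Big|\PP\big\{\max_j(\tau\mu_j+G_j)\le c\big\}-\PP\big\{\max_j(\mu_j+G_j)\le c\big\}\Big|\to0 .
\]
\end{assumption}

Assumptions~\ref{a1}--\ref{a4} follow from Assumptions 1--3, 5 and 6 of GWWW, who require $\log p_1=o(n^{1/7})$. We read their penalty condition as applying to the $\lambda_j$, as in Dezeure et al.\ (2017). The larger exponent comes from a newer central limit theorem, cited below. Their Assumptions 4 and 7 are not needed. Our Assumption~\ref{a5} replaces their gap condition, Assumption 8, and can be checked as follows.

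\begin{proposition}\label{prop}
Let Assumptions~\ref{a1}--\ref{a4} hold, and let $J$ maximize $\tau\mu_j+G_j$.
\begin{enumerate}
\item[(i)] Assumption~\ref{a5} holds if $\mu_J=o_p(\ell^{-1/2})$, and in particular if $\PP(J\in H)\to1$.
\item[(ii)] $\PP(J\in H)\to1$ if all effects are equal, or if $\tau\Delta_n-\{w(H^c)-w(H)\}\to\infty$.
\end{enumerate}
\end{proposition}

Part (i) allows near ties, and part (ii) is condition \eqref{eq:intro}. The gap condition of GWWW gives $\Delta_n\ge n^{1/2-r}\log p_1$ for large $n$. Since $w(H)\ge0$ and $w(H^c)\le\bar\sigma\sqrt{2\log p_1}$, it implies Assumption~\ref{a5} for every $\tau$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a5} there is a sequence $e_n\to0$ such that, for all $N\ge2$,
\[
\EE\|\hat F-F_{\max}\|\le\frac{C_\tau}{N}+\exp\{\exp(C_\tau N^7)\}\,e_n .
\]
In particular, if $N\to\infty$ and $N^8\le\log\log(1/e_n)$, then
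\[
\sup_{c\in\mathbb R}\big|\PP\{\sqrt n(\hat b_{\max}-\beta_{\max})\le c\}-\hat F(c)\big|=o_p(1).
\]
\end{theorem}

All proofs are in the Supplementary Material. The sequence $e_n$, defined in \eqref{eq:en}, is bounded in terms of $\tau$ and the constants and rates in the assumptions. One choice of $N$ therefore serves all designs and parameters that share those constants and rates. The same distribution is also correct for the selected subgroup.

\begin{corollary}[Selected subgroup and sharpness]\label{cor:sel}
Under Assumptions~\ref{a1}--\ref{a5}, with $N\to\infty$ as in Theorem~\ref{thm:main}, $\|\hat F-F_{\sel}\|=o_p(1)$. For every $\alpha\in(0,1)$,
\[
\PP(\beta_{\max}\ge\hat L_\alpha)\to1-\alpha,\qquad \PP(\beta_{\hat s}\ge\hat L_\alpha)\to1-\alpha .
\]
\end{corollary}

The selected subgroup may instead come from a large pool of inferior subgroups, for example those with no effect. The two targets then differ, and the procedure follows the selected one.

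\begin{corollary}[Selection from an inferior pool]\label{cor:below}
Let Assumptions~\ref{a1}--\ref{a4} hold. Suppose that for some $\beta_0$, which may depend on $n$, the set $A=\{j:\beta_j=\beta_0\}$ is nonempty and
\[
w(A)-\max_{\rho\in\{\tau,1\}}\EE\max_{j\notin A}\{\rho\sqrt n(\beta_j-\beta_0)+G_j\}\to\infty .
\]
If $N\to\infty$ slowly enough, then $\|\hat F-F_{\sel}\|=o_p(1)$ and $\PP(\beta_{\hat s}\ge\hat L_\alpha)\to1-\alpha$.
\end{corollary}

\subsection{An optimality analysis: comparison with all other methods}

The next theorem shows that Assumption~\ref{a5} is necessary up to the factor $\tau$.

\begin{theorem}\label{thm:opt}
Suppose that $\liminf\Delta_n>0$. Consider the model with the same design and errors but with effects $\tau\beta$, and let Assumptions~\ref{a1}--\ref{a4} hold there. Suppose that in this model some random functions $F^\circ_n$, possibly depending on the true parameters, satisfy
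\[
\|F^\circ_n-F_{\max}\|=o_p(1)\quad\text{and}\quad\|F^\circ_n-F_{\sel}\|=o_p(1).
\]
Then Assumption~\ref{a5} holds for $\beta$.
\end{theorem}

Multiplying $\beta$ by $\tau$ changes $\mu$ in the same way as multiplying $n$ by $\tau^2$. In this sense the extrapolated bootstrap needs only $\tau^{-2}$ times the sample size at which the conclusions of GWWW become attainable at all.

Theorem~\ref{thm:opt} uses both targets. For the maximal effect alone we have a minimax bound.

\begin{theorem}\label{thm:minimax}
Take the design and errors of Example~\ref{ex}, and fix $0<a<1/4$. Let $\mathcal B_n$ contain all $\beta$ with $|H|\ge p_1^a$, with $\Delta_n\ge\kappa L_n$, and with at most $p_1^{1/4}$ nonzero entries. If $\kappa<1-\sqrt a$, then every estimator $F^\circ_n$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{\beta\in\mathcal B_n}\EE\|F^\circ_n-F_{\max}\|\ge1/2 .
\]
\end{theorem}

We return to Example~\ref{ex}. There the Lasso is soft thresholding. With threshold $2\sqrt{\log(p_1)/n}$, its $\ell_1$ error is $O_p(p_1^a\sqrt{\log(p_1)/n})$, and Assumptions~\ref{a1}--\ref{a4} hold. Also $w(H)\sim\sqrt a\,L_n$ and $w(H^c)\sim L_n$. Hence $\hat F$ is consistent for both targets when $\kappa>(1-\sqrt a)/\tau$. By Corollary~\ref{cor:below} with $\beta_0=0$, it is consistent for the selected effect when $\kappa<1-\sqrt a$. For that target only an arbitrarily short interval of values of $\kappa$ is left out.

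For comparison, Shi and Barber (2026, Section 2.3) study this configuration with a fixed number of ties. They show that the locally simultaneous interval adapts to the number of ties for $\kappa>5$, the zoom interval for $\kappa>\sqrt{17}$, and their own for $\kappa>1$. The theorem of GWWW needs $\kappa$ to grow as a power of $n$. None of these guarantees reaches $\kappa<1$.

\section{Conclusion}

The error distribution of the best estimated subgroup effect can be estimated without learning which subgroups are best. Up to an arbitrarily small loss in sample size, it is enough that the selection is correct with high probability.

The result has two limitations. Like the theorem of GWWW, it promises nothing outside its conditions on $\beta$. In addition, our error bound decays very slowly and the extrapolation weights are large. The theorem locates the limit of what is possible, but we have not studied the procedure numerically and do not recommend these tuning constants for practice. A numerically stable version with coverage at every parameter value remains to be found.

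\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. \emph{Q. J. Econ.} 139.
\item Bakshi, S., Gao, L., Gao, Z. and Panigrahi, S. (2026). Flexible inference for winners with conditional validity. arXiv:2607.18545.
\item Bickel, P. and Sakov, A. (2002). Extrapolation and the bootstrap. \emph{Sankhy\=a A} 64.
\item Boas, R. (1954). \emph{Entire Functions}. Academic Press.
\item Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180.
\item Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46.
\item Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2019). Inference on causal and structural parameters using many moment inequalities. \emph{Rev. Econ. Stud.} 86.
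\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50.
\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2023). High-dimensional data bootstrap. \emph{Annu. Rev. Stat. Appl.} 10. Numbering follows arXiv:2205.09691.
\item Chernozhukov, V., Lee, S. and Rosen, A. (2013). Intersection bounds: estimation and inference. \emph{Econometrica} 81.
\item Cook, J. and Stefanski, L. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89.
\item Dezeure, R., B\"uhlmann, P. and Zhang, C.-H. (2017). High-dimensional simultaneous inference with the bootstrap. \emph{TEST} 26.
\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53.
\item Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. \emph{Rev. Econ. Stud.} 86.
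\item Guo, X. and He, X. (2021). Inference on selected subgroups in clinical trials. \emph{J. Amer. Statist. Assoc.} 116.
\item Guo, X., Wei, L., Wu, C. and Wang, J. (2021). Sharp inference on selected subgroups in observational studies. arXiv:2102.11338.
\item Hall, P. and Miller, H. (2010). Bootstrap confidence intervals and hypothesis tests for extrema of parameters. \emph{Biometrika} 97.
\item Ingster, Yu. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6.
\item Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. \emph{J. Amer. Statist. Assoc.} 116.
\item Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12.
\item Shi, K. and Barber, R. F. (2026). Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.
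\item Shimodaira, H. (2008). Testing regions with nonsmooth boundaries via multiscale bootstrap. \emph{J. Statist. Plann. Inference} 138.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47.
\item Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. \emph{Ann. Statist.} 52.
\item Zrnic, T. and Fithian, W. (2025). A flexible defense against the winner's curse. arXiv:2411.18569.
\end{list}}

\appendix
\section{Supplementary Material: proofs}

\subsection{Known results}

Facts (F1)--(F3) are Theorem 3.2 (with $q=4$) and Propositions 3.1 and 3.2 of Chernozhukov et al.\ (2023). The first and third come from Chernozhukov et al.\ (2022). In all three, the variances $\Sigma_{jj}$ are bounded away from zero.

\begin{description}
\item[(F1)] Let $U_i\in\mathbb R^{p_1}$ be independent and centered, with $\EE\|U_i\|_\infty^4$ bounded. If $n^{-1/2}\sum_iU_i$ has covariance $\Sigma$, its orthant probabilities differ from those of $G$ by at most $C\{\log^5(p_1n)/n\}^{1/4}$.
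\item[(F2)] (Nazarov's inequality.) $\PP(G\le y+t\one)-\PP(G\le y)\le Ct\sqrt\ell$ for all $y$ and all $t>0$.
\item[(F3)] The orthant probabilities of $\mathcal N(0,\tilde\Sigma)$ and $G$ differ by at most $C\ell\max_{j,k}|\tilde\Sigma_{jk}-\Sigma_{jk}|^{1/2}$.
\end{description}

Next let $g$ and $g'$ be independent standard normal vectors. Put $P_\rho\phi(x)=\EE\phi(\rho x+\sqrt{1-\rho^2}g')$ and $\|\phi\|_q=(\EE|\phi(g)|^q)^{1/q}$.

\begin{description}
\item[(F4)] (Mehler's formula.) Each square-integrable $\phi$ has an orthogonal expansion $\sum_{k\ge0}\phi_k$ with $\phi_0=\EE\phi(g)$ and $P_\rho\phi=\sum_k\rho^k\phi_k$.
\item[(F5)] (Nelson, 1973; Borell, 1982.) For $0<\rho<1$, $\|P_\rho\phi\|_2\le\|\phi\|_{1+\rho^2}$. If $\phi,\tilde\phi\ge0$, then $\EE[\tilde\phi(g)P_\rho\phi(g)]\ge\|\phi\|_{1-\rho}\|\tilde\phi\|_{1-\rho}$.
\item[(F6)] (Ehrhard, 1983.) If $\phi$ is convex, then $c\mapsto\Phi^{-1}(\PP\{\phi(g)\le c\})$ is concave where it is finite.
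\item[(F7)] (Gaussian concentration.) If $\phi$ is $L$-Lipschitz, then $\PP\{\phi(g)-\EE\phi(g)\ge t\}\le e^{-t^2/(2L^2)}$ for $t\ge0$.
\item[(F8)] (Bernstein's inequality; Boas, 1954, Chapter 11.) The density $K$ is entire of exponential type one, and so $\int|K^{(l)}|\le\int|K|=1$ for all $l\ge0$.
\end{description}

\subsection{Reduction to Gaussian estimates}

Assumptions~\ref{a1}--\ref{a4} are in force through Section A.6. The first lemma is standard.

\begin{lemma}\label{lem:reg}
The $\Sigma_{jj}$ are bounded above and away from zero, and $\sqrt n(\hat b-\beta)=S+R$ with $\|R\|_\infty=o_p(\ell^{-1/2})$. With suprema taken over orthants $O$,
\[
\varrho_n:=\max_{U\in\{S,\,S+R\}}\sup_O|\PP(U\in O)-\PP(G\in O)|\to0,\qquad
\sup_O|\PP^*(\hat G\in O)-\PP(G\in O)|=o_p(1).
\]
\end{lemma}

\begin{proof}
The optimality conditions for $\hat z_j$ give $\|W_{-j}'V_j\|_\infty\le n\lambda_j/2$ and $V_j'Z_{\cdot j}\ge\|V_j\|_2^2$. By Assumption~\ref{a4}, $V_j'Z_{\cdot j}\asymp n$. So the $v_{ij}$ are bounded, and the claim on $\Sigma_{jj}$ follows from Assumption~\ref{a3}.

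Let $\delta$ be the stacked vector $(\beta-\hat\beta,\gamma-\hat\gamma)$. Then $R_j=\sqrt n\,V_j'W_{-j}\delta_{-j}/(V_j'Z_{\cdot j})$, so $\|R\|_\infty\le C\sqrt{\log p}\,\|\delta\|_1=o_p(\ell^{-1/2})$. Facts (F1) and (F2) now give $\varrho_n\to0$.

Put $\tilde G=n^{-1/2}\sum_iv_i\varepsilon_iu_i$. Given the data, it is Gaussian with covariance $\tilde\Sigma=n^{-1}\sum_iv_iv_i'\varepsilon_i^2$. Symmetrization and the sub-Gaussian maximal inequality give
\[
\EE\max_{j,k}|\tilde\Sigma_{jk}-\Sigma_{jk}|\le Cn^{-1}\sqrt\ell\;\EE\Big(\sum_i\varepsilon_i^4\Big)^{1/2}\le C\sqrt{\ell/n}.
\]
By (F3), the last claim holds with $\tilde G$ in place of $\hat G$. Finally, $\max_i|\hat\varepsilon_i-\varepsilon_i|\le C\|\delta\|_1=o_p(1/\ell)$, so $\EE^*\|\hat G-\tilde G\|_\infty=o_p(\ell^{-1/2})$. Markov's inequality and (F2) complete the proof.
\end{proof}

To cover Corollary~\ref{cor:below} as well, we work with a general deterministic centering $\theta\in\mathbb R$. Put
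\[
\mu=\sqrt n\beta-\theta\one,\qquad f_\rho(x)=\max_j(\rho\mu_j+x_j),\qquad f=f_1,\qquad F(c)=\PP\{f(G)\le c\},
\]
\[
d_n(\theta)=\sup_{\tau\le\rho\le1}\ \sup_c\ \PP\big(\{f_\rho(G)\le c\}\,\triangle\,\{f(G)\le c\}\big).
\]
If $\theta=\sqrt n\beta_{\max}$, then $\mu\le0$. In that case $f\le f_\rho\le f_\tau$, and $d_n(\theta)=d_n$.

Each $G_j$ has positive variance, so $F$ is continuous and $F<1$. By (F6), $\zeta=\Phi^{-1}\circ F$ is concave on $\{F>0\}$. Define
\[
\hat Q_\rho(c)=\PP^*(T^*_\rho-\rho\theta\le c),\qquad Q_\rho(c;x)=\PP\{f(\rho x+\sqrt{1-\rho^2}G')\le c\},
\]
\begin{equation}\label{eq:en}
e_n=\varrho_n+\sup_{\tau\le\rho\le\sqrt\tau}\ \sup_c\ \EE|\hat Q_\rho(c)-Q_\rho(c;S)| .
\end{equation}
Write $G=\Sigma^{1/2}g$. Then $Q_\rho(c;G)$ is the value at $g$ of $P_\rho$ applied to the indicator of $\{x:f(\Sigma^{1/2}x)\le c\}$. This set has Gaussian measure $F(c)$.

\begin{lemma}\label{lem:transfer}
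(i) $e_n\le d_n(\theta)+o(1)$.

(ii) Take $M$ deterministic pairs $(\rho,c)$ with $\rho\in[\tau,\sqrt\tau]$. Let $\hat Q$ and $Q(x)$ be the corresponding vectors of values $\hat Q_\rho(c)$ and $Q_\rho(c;x)$. Let $\varphi:[0,1]^M\to[0,L]$ be $L$-Lipschitz in the maximum norm. Then for every integer $q\ge1$,
\[
|\EE\varphi(\hat Q)-\EE\varphi(Q(G))|\le L\big\{\sqrt{M/q}+(M+3^{qM})e_n\big\}.
\]
\end{lemma}

\begin{proof}
(i) We have $T^*_\rho-\rho\theta=f_\rho(\rho S+\rho R+\sqrt{1-\rho^2}\hat G)$. Given the data, the event that this is at most $c$ is an orthant event for $\hat G$. By Lemma~\ref{lem:reg} we may replace $\hat G$ by $G'$. Since $1-\rho^2\ge1-\tau$, (F2) then lets us delete $R$. Both steps change the conditional probability by $o_p(1)$ uniformly in $(\rho,c)$. The changes are bounded, so their expectations are $o(1)$.

It remains to replace $f_\rho$ by $f$. The expected absolute change is at most the probability that $\rho S+\sqrt{1-\rho^2}G'$ lies in $\{f_\rho\le c\}\triangle\{f\le c\}$. These two sets and their intersection are orthants. Conditioning on $G'$, we can therefore replace $S$ by $G$ at a cost of $4\varrho_n$. The resulting probability is at most $d_n(\theta)$, because $\rho G+\sqrt{1-\rho^2}G'$ has the law of $G$.

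(ii) Replacing $\hat Q$ by $Q(S)$ costs at most $LMe_n$. A monomial in the entries of $Q(x)$ is the probability of an intersection of events $\{f(\rho x+\sqrt{1-\rho^2}G^{(i)})\le c\}$, where the $G^{(i)}$ are independent copies of $G'$. Given these copies, the intersection says that $x$ lies in an orthant. So each mixed moment of $Q(S)$ is within $\varrho_n$ of that of $Q(G)$.

The Bernstein polynomial of $\varphi$, of degree $q$ in each variable, is uniformly within $L\sqrt{M/(4q)}$ of $\varphi$. The absolute values of its monomial coefficients sum to at most $L\{\sum_k\binom qk2^{q-k}\}^M=L3^{qM}$. The bound follows.
\end{proof}

We apply part (ii) only with $L,M\le\exp(C_\tau N^7)$. The choice $q=\lceil L^2Me^{2N^7}\rceil$ then bounds the error by
\[
\chi:=e^{-N^7}+\exp\{\exp(C_\tau N^7)\}\,e_n .
\]

\subsection{The pilot estimate and the bandwidth}

Put $\nu=2/(1-\sqrt\tau)$, $\epsilon_1=e^{-N/(2\nu)}$ and $B=N^3/(\sqrt\tau-\tau)$.

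\begin{lemma}\label{lem:pilot}
Let $N\ge3\nu+1$. With probability at least $1-8\epsilon_1-\chi$, we have $\hat h>0$, $|\hat\theta-\theta|\le B\hat h$ and
\[
\sup_c\Big|\int F(c-\hat hy)K(y)\,dy-F(c)\Big|\le\epsilon_1+\frac3N .
\]
\end{lemma}

\begin{proof}
Let $\rho\le\sqrt\tau$ and $F(y)=\epsilon\in(0,1)$, and put $U=Q_\rho(y;G)$. Then $\EE U=\epsilon$. We claim that $\PP(U<\epsilon^\nu)\le\epsilon$. Otherwise the second inequality in (F5) gives
\[
\EE[U\one\{U<\epsilon^\nu\}]\ge\epsilon^{2/(1-\rho)}\ge\epsilon^\nu,
\]
which is impossible.

Choose $y_3<y_2<y_1$ with $F(y_1)=\epsilon_1$, $F(y_2)=e^{-3N}$ and $F(y_3)=e^{-3N^2}$. By the claim and Markov's inequality, with probability at least $1-8\epsilon_1$, both $\rho\in\{\tau,\sqrt\tau\}$ satisfy
\[
Q_\rho(y_3;G)\le e^{-2N^2},\qquad e^{-3\nu N}\le Q_\rho(y_2;G)\le e^{-2N},\qquad Q_\rho(y_1;G)\ge e^{-N/2}.
\]
Let $\mathcal C\subset[0,1]^6$ be the set these inequalities describe. Apply Lemma~\ref{lem:transfer}(ii) to $\varphi=\{1-2e^{N^2}\mathrm{dist}_\infty(\cdot,\mathcal C)\}_+$. With probability at least $1-8\epsilon_1-\chi$, the vector $\hat Q$ is at distance less than $e^{-N^2}/2$ from $\mathcal C$. Since $N\ge3\nu+1$, this implies
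\[
\hat Q_\rho(y_3)<e^{-N^2}<\hat Q_\rho(y_2)<e^{-N}<\hat Q_\rho(y_1)
\]
for both values of $\rho$. In terms of quantiles,
\[
y_3<q^-_\rho-\rho\theta\le y_2<q^+_\rho-\rho\theta\le y_1 .
\]
Hence $0<N^3\hat h\le y_1-y_3$. Both numbers $q^+_\rho-\rho\theta$ lie in $(y_2,y_2+N^3\hat h]$, and their difference is $(\sqrt\tau-\tau)(\hat\theta-\theta)$. So $|\hat\theta-\theta|\le B\hat h$.

We have $\zeta(y_1)\le0$ and $\zeta(y_3)\ge-\sqrt6N$. By concavity, the slope of $\zeta$ on $[y_1,\infty)$ is at most $\sqrt6N/(y_1-y_3)$. As $\Phi'\le(2\pi)^{-1/2}$, the function $F$ is Lipschitz there with constant $1/(N^2\hat h)$. To the left of $y_1$ it is at most $\epsilon_1$. Therefore $|F(c-\hat hy)-F(c)|\le\epsilon_1+|y|/N^2$ for all $c$ and $y$. Integrate over $|y|\le N$ and use $\PP(|\xi|>N)\le4/(\pi N)$.
\end{proof}

\subsection{The extrapolation error}

Put $\eta=2\exp\{-\sqrt{D\log(1/\tau)}\}$. For integers $l\ge0$ define
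\[
E_l(c)=\sum_{m=0}^D\omega_m\rho_m^l\hat Q_{\rho_m}(c)-\one\{l=0\}F(c).
\]

\begin{lemma}\label{lem:extra}
For every $l\ge0$, $\EE\|E_l\|\le C_\tau D\eta+\chi$.
\end{lemma}

\begin{proof}
\emph{The weights.} For an integer $k\ge0$,
\[
\psi(k):=\sum_m\omega_m\rho_m^k=\tau^{k/2}\,\frac{\mathcal T_D(x_0^{k-1})}{\mathcal T_D(1/x_0)} .
\]
Write $1/x_0=e^u$, where $u=\log(1/\tau)/(2D)$. Since $\cosh\sqrt{2u}\le e^u$, we have $\mathcal T_D(1/x_0)\ge\cosh(D\sqrt{2u})\ge1/\eta$. Also $|\mathcal T_D|\le1$ on $[0,1]$. Thus $\psi(0)=1$ and $|\psi(k)|\le\eta$ for $k\ge1$.

The recursion $\mathcal T_{k+1}=2z\mathcal T_k-\mathcal T_{k-1}$ shows that the absolute values of the coefficients of $\mathcal T_D$ sum to at most $3^D$. Hence $\Omega:=\sum_m|\omega_m|\le3^D/\sqrt\tau$.

Define $\mathcal A_l\phi=\sum_m\omega_m\rho_m^lP_{\rho_m}\phi-\one\{l=0\}\EE\phi(g)$. By (F4), $\mathcal A_l\phi=\sum_{k:\,k+l\ge1}\psi(k+l)\phi_k$. Orthogonality gives
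\begin{equation}\label{eq:op}
\|\mathcal A_l\phi\|_2\le\eta\|\phi\|_2 .
\end{equation}

\emph{Discretization.} Let $I=\lceil16D/(1-\tau)\rceil$. Put $c_i=F^{-1}(i2^{-I})$ for $0<i<2^I$, with $c_0=-\infty$ and $c_{2^I}=\infty$. Because $F$ and each $\hat Q_\rho$ are monotone,
\begin{equation}\label{eq:grid}
\|E_l\|\le\max_{i\ge1}|E_l(c_i)|+\sum_m|\omega_m|\max_{i\ge1}|\hat Q_{\rho_m}(c_i)-\hat Q_{\rho_m}(c_{i-1})|+2^{-I}.
\end{equation}
The right side is a function of at most $(D+1)2^I$ values $\hat Q_{\rho_m}(c_i)$. It is bounded by $2\Omega+2$ and is $3\Omega$-Lipschitz. By Lemma~\ref{lem:transfer}(ii), at a cost of $\chi$ we may compute its expectation with $Q_\rho(\cdot\,;G)$ in place of $\hat Q_\rho$. We do so from now on.

\emph{The first term.} We use the dyadic argument of Rademacher and Menshov. At each level $s=0,\dots,I$, the grid divides $\mathbb R$ into $2^s$ intervals of $F$-measure $2^{-s}$. For each such interval, consider the indicator $\phi$ of the event that $f(\Sigma^{1/2}g)$ lies in it. The squared norms of the indicators at one level sum to one. By \eqref{eq:op}, at each level,
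\[
\EE\max_\phi|\mathcal A_l\phi(g)|\le\Big(\sum_\phi\|\mathcal A_l\phi\|_2^2\Big)^{1/2}\le\eta .
\]
Every $(-\infty,c_i]$ is a disjoint union of such intervals, with at most one from each level. So the first term in \eqref{eq:grid} has expectation at most $(I+1)\eta$.

\emph{The other terms.} For an indicator $\phi$ at level $I$, the first inequality in (F5) and $\rho_m^2\le\tau$ give $\|P_{\rho_m}\phi\|_2^2\le2^{-2I/(1+\tau)}$. Hence
\[
\EE\max_\phi P_{\rho_m}\phi(g)\le\big(2^I\,2^{-2I/(1+\tau)}\big)^{1/2}\le2^{-I(1-\tau)/4}\le16^{-D}.
\]
The last two terms in \eqref{eq:grid} contribute at most $(\Omega+1)16^{-D}\le C_\tau\eta$. Since $I+1\le C_\tau D$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that, for any deterministic $\theta$,
\begin{equation}\label{eq:core}
\EE\|\hat F-F\|\le C_\tau/N+\exp\{\exp(C_\tau N^7)\}\,e_n .
\end{equation}
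Since $\sum_m\omega_m=1$, the function $\hat F$ is a distribution function. So $\|\hat F-F\|\le1$, and we may assume $N\ge3\nu+1$. Since $F$ is nondecreasing with values in $[0,1]$, we also have $\|\hat F-F\|\le\|\tilde F-F\|$.

Work on the event of Lemma~\ref{lem:pilot}. Put $t=(\hat\theta-\theta)/\hat h$, so that $|t|\le B$. A change of variable gives
\[
\PP^*(T^*_\rho-\rho\hat\theta+\hat h\xi\le c)=\int\hat Q_\rho(c+\rho t\hat h-\hat hy)K(y)\,dy=\int\hat Q_\rho(c-\hat hy)K(y+\rho t)\,dy .
\]
By (F8), the Taylor series $K(y+\rho t)=\sum_l(\rho t)^lK^{(l)}(y)/l!$ converges absolutely in $L^1(dy)$. Inserting it and summing against the weights gives
\[
\tilde F(c)-\int F(c-\hat hy)K(y)\,dy=\sum_{l\ge0}\frac{t^l}{l!}\int E_l(c-\hat hy)K^{(l)}(y)\,dy .
\]
By (F8) again, the right side is at most $\sum_lB^l\|E_l\|/l!$ in absolute value. This bound involves neither $c$ nor the random quantities $t$ and $\hat h$. Lemmas~\ref{lem:pilot} and~\ref{lem:extra} now yield
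\[
\EE\|\hat F-F\|\le9\epsilon_1+\chi+\frac3N+e^B(C_\tau D\eta+\chi).
\]
Here $B\le C_\tau N^3$, $D=N^7$ and $\eta=2\exp\{-N^{7/2}\sqrt{\log(1/\tau)}\}$. This proves \eqref{eq:core}.

Now take $\theta=\sqrt n\beta_{\max}$. Then $e_n\to0$ by Lemma~\ref{lem:transfer}(i) and Assumption~\ref{a5}. Also $\sqrt n(\hat b_{\max}-\beta_{\max})=f(S+R)$, so $\|F_{\max}-F\|\le\varrho_n\le e_n$. This proves the bound in the theorem. If $N^8\le\log\log(1/e_n)$, its second term is at most $\exp(e^{C_\tau N^7}-e^{N^8})$, which tends to zero as $N\to\infty$. \qed

\subsection{Proofs of the corollaries and of Proposition~\ref{prop}}

\begin{proof}[Proof of Corollary~\ref{cor:sel}]
Keep $\theta=\sqrt n\beta_{\max}$. Put $T=f(S+R)$, $T'=f_\tau(S+R)$ and $T_{\sel}=(S+R)_{\hat s}$. Then $T_{\sel}$ has distribution function $F_{\sel}$, and $T=\mu_{\hat s}+T_{\sel}$. Hence
\[
T\le T_{\sel},\qquad T'\ge\tau\mu_{\hat s}+T_{\sel}=\tau T+(1-\tau)T_{\sel}\ge T .
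\]
The distribution functions of $T$ and $T'$ are within $\varrho_n+d_n$ of $F$. So $F(T)$ and $F(T')$ both converge in law to the uniform distribution. The difference $F(T')-F(T)$ is nonnegative and its mean tends to zero. It follows that $\zeta(T)$ is finite with probability tending to one, and that $\zeta(T')-\zeta(T)=o_p(1)$.

By monotonicity and concavity of $\zeta$,
\[
0\le\zeta(T_{\sel})-\zeta(T)\le\frac{\zeta(T')-\zeta(T)}{1-\tau}=o_p(1).
\]
Thus $F(T_{\sel})$ is asymptotically uniform too. Since
\[
\PP\{F(T_{\sel})<F(c)\}\le F_{\sel}(c)\le\PP\{F(T_{\sel})\le F(c)\},
\]
P\'olya's theorem gives $\|F_{\sel}-F\|\to0$. The first claim follows from \eqref{eq:core}.

Let $\hat c=\hat F^{-1}(1-\alpha)$. As $F$ is continuous, $|F(\hat c)-(1-\alpha)|\le\|\hat F-F\|=o_p(1)$. Because $F(T)$ and $F(T_{\sel})$ are asymptotically uniform, both $\PP(T\le\hat c)$ and $\PP(T_{\sel}\le\hat c)$ tend to $1-\alpha$. These are the two coverage probabilities.
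\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:below}]
Take $\theta=\sqrt n\beta_0$, and let $\Lambda_n\to\infty$ be the difference in the statement. If $A^c$ is empty, then $d_n(\theta)=0$ and $\hat s\in A$. Otherwise, convexity in $\rho$ gives $\EE\max_{j\notin A}(\rho\mu_j+G_j)\le w(A)-\Lambda_n$ for all $\rho\in[\tau,1]$. By (F7), each of the events
\[
\Big\{\max_{j\in A}G_j\le w(A)-\Lambda_n/2\Big\},\qquad
\Big\{\max_{j\notin A}(\rho\mu_j+G_j)>w(A)-\Lambda_n/2\Big\}
\]
has probability at most $e^{-\Lambda_n^2/(8\bar\sigma^2)}$. Outside them $f_\rho(G)=\max_{j\in A}G_j$, so $d_n(\theta)\to0$.

Each event is an orthant event or the complement of one. By Lemma~\ref{lem:reg}, their probabilities still tend to zero when $S+R$ replaces $G$. Taking $\rho=1$ gives $\PP(\hat s\in A)\to1$. When $\hat s\in A$, we have $\sqrt n(\hat b_{\max}-\beta_{\hat s})=f(S+R)$. So $\|F_{\sel}-F\|\to0$, and \eqref{eq:core} gives consistency if $N\to\infty$ with $N^8\le\log\log(1/e_n)$. Coverage follows as in the previous proof.
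\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Take $\theta=\sqrt n\beta_{\max}$. For (i), note that $0\le f_\tau(G)-f(G)\le(1-\tau)|\mu_J|$. By (F2), $d_n\le\PP(|\mu_J|>t)+Ct\sqrt\ell$ for every $t>0$.

For (ii), the event $J\notin H$ forces $\max_{j\notin H}G_j-\max_{j\in H}G_j\ge\tau\Delta_n$. The left side is a $2\bar\sigma$-Lipschitz function of $g$ with mean $w(H^c)-w(H)$. Apply (F7).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:opt} and~\ref{thm:minimax}}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Define $\mu$ and $f_\rho$ from $\beta$, with $\theta=\sqrt n\beta_{\max}$. All probabilities refer to the model with effects $\tau\beta$, which has the same $H$ and $\Sigma$. In this model the two errors are $T=f_\tau(S+R)$ and $T_{\sel}=T+\tau|\mu_{\hat s}|$. The hypothesis implies $\|F_{\max}-F_{\sel}\|\to0$.

Choose $\delta>0$ with $\tau\Delta_n\ge\delta$ for large $n$. For every $c$,
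\[
\PP(c-\delta<T\le c,\ \hat s\notin H)\le\PP(T\le c<T_{\sel})\le\|F_{\max}-F_{\sel}\| .
\]
By Lemma~\ref{lem:reg} and (F7), $T-\EE f_\tau(G)$ is bounded in probability. So, outside an event of arbitrarily small probability, $T$ lies in a bounded number of deterministic intervals of length $\delta$. Hence $\PP(\hat s\notin H)\to0$.

It follows that $f_\tau(S+R)=\max_{j\in H}(S+R)_j$ with probability tending to one. By Lemma~\ref{lem:reg}, the distribution functions of $f_\tau(G)$ and $\max_{j\in H}G_j$ differ uniformly by $o(1)$. Since $\max_{j\in H}G_j\le f_1(G)\le f_\tau(G)$, we conclude that $d_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Increasing $\kappa$ shrinks $\mathcal B_n$, so we may assume $1/2<\kappa<1-\sqrt a$. Choose $a'\in(a,1/4)$ with $a'<(1-\kappa)^2$. Put $\Delta=\kappa L_n$ and $\epsilon=p_1^{a'-1}$. Consider the prior under which the $\sqrt n\beta_j$ are independent, equal to $\Delta$ with probability $\epsilon$ and to zero otherwise. With prior probability tending to one, the number of nonzero entries lies between $p_1^a$ and $2p_1^{a'}$. For large $n$, such vectors belong to $\mathcal B_n$, as does $\beta=0$.

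We compare the prior mixture with $\beta=0$ by the truncated second moment method of Ingster (1997). The vector $U=\sqrt n\,\hat b$ is sufficient, and the likelihood ratio is at least
\[
\Lambda=\prod_j\big(1-\epsilon+\epsilon\,e^{\Delta U_j-\Delta^2/2}\one\{U_j\le L_n\}\big).
\]
Using $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, we get under $\beta=0$
\begin{align*}
\EE\Lambda&\ge1-p_1\epsilon\,\Phi(\Delta-L_n)\ge1-p_1^{a'-(1-\kappa)^2}\to1,\\
\log\EE\Lambda^2&\le p_1\epsilon^2e^{\Delta^2}\Phi(L_n-2\Delta)\le p_1^{2a'-2(1-\kappa)^2}\to0 .
\end{align*}
So $\Lambda\to1$ in $L^2$. The likelihood ratio has mean one, so it tends to one in $L^1$. The total variation distance between the two laws therefore tends to zero.

Let $c=L_n-\Delta/2$. At $\beta=0$ we have $F_{\max}(c)=\Phi(c)^{p_1}\to0$. At each of the nonzero vectors described above,
\[
1-F_{\max}(c)\le\PP(U_{\max}>L_n)\le p_1\Phi(-L_n)+2p_1^{a'}\Phi(\Delta-L_n)\to0 .
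\]
We may truncate $F^\circ_n(c)$ to $[0,1]$. Its expectations under the two laws then differ by $o(1)$. Its mean absolute errors under the two laws thus sum to at least $1-o(1)$, which proves the claim.
\end{proof}

\end{document}
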